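# Calmness, Growth and Nearly Linear Black-box Convergence for Degenerate Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial smoothness explains why many nonsmooth problems can be solved from subgradients at a nearly linear, dimension-free rate. The explanation rests on non-degeneracy, and its constants blow up as $0$ approaches the relative boundary of the subdifferential. In this paper we remove that condition. Let $A$ be a maximally monotone operator that is nonempty-valued and bounded near a zero $\bar x$, calm at $\bar x$, and satisfies a growth condition implied by quadratic growth or by strong regularity. Given the constants involved and a nearby starting point, a deterministic method that sees one arbitrary element of $A(x)$ per call finds $\bar x$ to accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ calls. The bound depends on the inradius of $A(\bar x)$, but not on the dimension or on the position of $0$ in $A(\bar x)$. We also prove three lower bounds for deterministic methods in high dimension. If calmness is weakened to a Hölder condition of exponent $\alpha<1$, then $\Omega(\varepsilon^{-2(1-\alpha)})$ calls are needed. If the inradius is replaced by the width, then $\Omega(\varepsilon^{-2})$ calls are needed. Under our assumptions, the order $\log^2(1/\varepsilon)$ is optimal.

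## 1 Introduction

A nonsmooth problem often has a smooth manifold through its solution. Lewis formalized this as partial smoothness [12], and the notion has been carried over to inclusions $0\in A(x)$ with a set-valued operator $A$ [13, 21]. Most of its algorithmic consequences, beginning with finite identification [7], require the solution $\bar x$ to be non-degenerate:
$$0\in \operatorname{ri}A(\bar x).\tag{1.1}$$
Qin and Liang [21] describe identification through the local union of the sets $x+\gamma A(x)$ along the manifold. Their estimates are governed by a distance to the boundary of this union, which vanishes when (1.1) fails. In that case they pass to an enlarged manifold, as do Fadili, Malick and Peyré [3]. For methods that evaluate resolvents, degeneracy need not prevent fast convergence; see for instance [2].

Much less is known when $A$ is a black box that returns one element of $A(x)$. Cutting-plane methods converge linearly, but at a cost that grows with the dimension [17]. Dimension-free methods need order $\varepsilon^{-2}$ calls to come within distance $\varepsilon$ of the minimizer of a general nonsmooth strongly convex function [18, 19]. Davis and Jiang [1] reduced this to $O(\log^3(1/\varepsilon))$ for functions, possibly nonconvex, with quadratic growth and a sufficiently regular active manifold. Related developments appear in [6, 10, 14]. Bundle-level methods converge linearly on convex piecewise smooth functions with quadratic growth, with constants that depend on the number of pieces [15, 25].

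These results leave a gap. The theory of [1] needs (1.1) and function values, and its central inequality fails at a degenerate point already in two variables (Example 6.3). The piecewise smooth theory does not need (1.1), but it excludes the Euclidean and nuclear norms. We ask whether a dimension-free, nearly linear rate is possible for operators, and without (1.1).

**Contribution.**

1. Theorem 4.1 gives an $O(\log^2(1/\varepsilon))$ method for maximally monotone operators that are locally bounded, calm at $\bar x$, and satisfy a growth condition, with known constants. It uses neither resolvents nor function values. In place of (1.1), it needs a ball *somewhere* in $A(\bar x)$, relative to the affine hull. Such a ball always exists, and only its radius enters the bound.
2. Theorem 5.1 shows that calmness is the exact threshold on the Hölder scale for deterministic dimension-free methods. With any smaller exponent, degenerate problems have polynomial complexity, even if they are strongly convex and partly smooth.
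3. For the same methods, Theorem 5.1 also shows that the inradius cannot be replaced by the width, and that our leading term is optimal in $\varepsilon$ and in the inradius.
4. Corollary 6.1 gives a parameter-free version for finite convex functions with quadratic growth and a quadratic first-order remainder. Under quadratic growth, this covers group-sparse, nuclear norm and eigenvalue problems without strict complementarity.

**Paper organization.** Section 2 fixes notation. Section 3 states the assumptions and gives criteria for them. Section 4 presents the method and its analysis, Section 5 the lower bounds, and Section 6 the applications.

## 2 Notations and preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^n$, and $\mathbb B_R(x)=x+R\mathbb B$.

### 2.1 Monotone operators

Throughout, $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximally monotone and $0\in A(\bar x)$. By Minty's theorem, $A+\mu\,\mathrm{Id}$ is surjective for every $\mu>0$. Put
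$$S=A(\bar x),\qquad h(v)=\sup_{s\in S}\langle s,v\rangle,\qquad \mathcal N=\operatorname{span}S,\qquad \mathcal T=\mathcal N^\perp,$$
and let $\Pi$ be the orthogonal projector onto $\mathcal T$. The set $S$ is closed and convex. If $A$ is partly smooth in the sense of [21], then $\mathcal N$ and $\mathcal T$ are the normal and tangent spaces of its manifold at $\bar x$. Monotonicity gives
$$\langle u,x-\bar x\rangle\ge h(x-\bar x)\ge0\qquad\text{for all }u\in A(x).\tag{2.1}$$

Three numbers measure $S$ inside $\mathcal N$:

- the *margin* is the distance from $0$ to the relative boundary of $S$;
- the *inradius* is the largest radius of a ball of $\mathcal N$ contained in $S$;
- the *width* is the minimum of $h(v)+h(-v)$ over unit vectors $v\in\mathcal N$.

Each is at most the next. Condition (1.1) says that the margin is positive.

### 2.2 Black-box methods

An *oracle call* at $x$ returns an arbitrary element of $A(x)$. A method must succeed for every choice of these elements.

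We write $\mathrm{Run}(z,g,\gamma,T)$ for the iteration
$$x_0=z,\qquad x_{t+1}=x_t-\gamma(u_t-g),\qquad 0\le t<T,$$
where $u_t$ is the oracle's answer at $x_t$. Expanding squares gives, for every $x'$,
$$\gamma\sum_{i<t}\langle u_i-g,x_i-x'\rangle=\tfrac12\|z-x'\|^2-\tfrac12\|x_t-x'\|^2+\tfrac{\gamma^2}{2}\sum_{i<t}\|u_i-g\|^2.\tag{2.2}$$
In particular, if $\|u_i\|,\|g\|\le G$ and $d=z-x_t$, then
$$\gamma\sum_{i<t}\langle u_i-g,x_i-\bar x\rangle\le\langle d,z-\bar x\rangle-\tfrac12\|d\|^2+2\gamma^2G^2t.\tag{2.3}$$

## 3 Calm operators

### 3.1 Assumptions

Let $R>0$, $0<\mu\le L$, $0<\rho\le G$ and $0<\tau\le1$. In the following conditions, $x$ ranges over $\mathbb B_R(\bar x)$.

- **(A.1) Boundedness.** $\emptyset\ne A(x)\subset G\mathbb B$.
- **(A.2) Calmness.** $A(x)\subset S+L\|x-\bar x\|\mathbb B$.
- **(A.3) Inradius.** There is $w$ such that $w+\rho(\mathbb B\cap\mathcal N)\subset S$.
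- **(A.4) Growth.** $\mu\|x-\bar x\|\le\|u-\tau s\|$ for all $u\in A(x)$ and $s\in S$.

We put $\kappa=L/\mu$ and $\chi=G/\rho$.

**Remark 3.1.** Condition (A.2) is a quantitative form of the upper semi-continuity required in [21]. Condition (A.3) always holds for some $\rho>0$ and says nothing about the position of $0$ in $S$. No manifold is assumed, which is useful because even finite maxima may have no identifiable manifold [24].

### 3.2 Criteria and calculus rules

**Proposition 3.2 (Calmness).**

1. Let $f$ be convex with $f(\bar x+e)\le f(\bar x)+f'(\bar x;e)+L_0\|e\|^2<+\infty$ for $\|e\|\le2R$. Then $\partial f$ satisfies (A.2) with $L=5L_0$.
2. Locally Lipschitz single-valued maps are calm. Calmness is preserved by sums, by Cartesian products, and by passing from $A$ at $B\bar x$ to $B^\top A(B\,\cdot)$ at $\bar x$, for linear $B$.

In contrast with the calculus of partial smoothness, no transversality is needed.

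*Proof.* For the first claim, let $f(\bar x)=0$, so that $f(\bar x+e)\ge f'(\bar x;e)=h(e)$. Take $u\in\partial f(\bar x+e')$ with $\|e'\|=r\in(0,R]$. Then
$$\langle u,e'\rangle\le f(\bar x+2e')-f(\bar x+e')\le h(e')+4L_0r^2.$$
Hence, for every $e$ with $\|e\|=r$,
$$\langle u,e\rangle\le f(\bar x+e)-f(\bar x+e')+\langle u,e'\rangle\le h(e)+5L_0r^2.$$
This means $\operatorname{dist}(u,S)\le5L_0r$. The second claim follows by adding, concatenating or linearly mapping the defining inclusions. ∎

**Proposition 3.3 (Growth).** Assume (A.1). Condition (A.4) holds in each of the following cases.

1. We have $\langle u,x-\bar x\rangle\ge2\mu\|x-\bar x\|^2$ for $x\in\mathbb B_R(\bar x)$ and $u\in A(x)$, and $\tau=1/2$. This includes $A=\partial f$ when $f(x)-f(\bar x)\ge2\mu\|x-\bar x\|^2$ on $\mathbb B_R(\bar x)$.
2. (Strong regularity.) $A^{-1}$ is single-valued and $\mu^{-1}$-Lipschitz on $\lambda\mathbb B$, and $\max\{\tau G,\mu R\}\le\lambda/2$.

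*Proof.* In the first case, monotonicity gives
$$\langle u-s/2,x-\bar x\rangle\ge\tfrac12\langle u,x-\bar x\rangle\ge\mu\|x-\bar x\|^2.$$
In the second case, $\tau s\in S$, so $\bar x=A^{-1}(\tau s)$. If $\|u\|\le\lambda$, use the Lipschitz property. Otherwise $\|u-\tau s\|\ge\lambda/2\ge\mu R$. ∎

## 4 Convergence without non-degeneracy

### 4.1 Main result

**Theorem 4.1.** Let $A$ be maximally monotone with $0\in A(\bar x)$, and assume (A.1)–(A.4). There is a deterministic method which, given $R,G,L,\mu,\rho,\tau$ and a point of $\mathbb B_{R/2}(\bar x)$, finds a point within distance $\varepsilon\in(0,R/2)$ of $\bar x$ using at most
$$C\kappa^2\chi^2\ell^2+C'\ell,\qquad \ell=1+\log\frac{G}{\mu\varepsilon},$$
oracle calls. Here $C$ is an absolute constant, and $C'$ is bounded by a fixed polynomial in $\kappa$, $\chi$, $1/\tau$ and $G/(\mu R)$. The method stores $O(1)$ vectors and performs $O(n)$ operations per call.

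**Remark 4.2.** If the center $w$ were known, we could solve $w\in A(x)$, for which $\bar x$ is a non-degenerate solution. The method knows none of $w$, $S$, $\mathcal N$. It keeps a guess $a$ of $w$ and never verifies that a whole ball around $a$ lies in $S$.

The analysis needs only a few *computable* vectors near $a$ to be close to $S$. Each such claim can be tested, because by calmness every oracle answer near $\bar x$ is almost an element of $S$. A failed test moves $a$ closer to $w$ by a fixed amount, so only $O(\chi^2)$ tests ever fail.

**Remark 4.3.** Several ingredients are classical. The test is a conditional gradient iteration, whose linear rate for interior targets is known from [5]. The update of $a$ is a perceptron step [20]. Section 4.3 uses geometrically decreasing steps, as in [4]. Alternating normal and tangential work is the principle of [1, 16]. The new point is their combination in Remark 4.2, which replaces (1.1).

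Increasing $L$ and decreasing $\rho$ by factors of at most $2$, we may assume that $\kappa$ and $\chi$ are integers. Set
$$\beta=2^{-14},\quad \delta=\frac\rho4,\quad \sigma=\frac\delta{64},\quad J=\Big(\frac\kappa\beta\Big)^2,\quad \theta=\frac{\beta\tau}{65\kappa\chi},\quad c=\beta\theta.$$
To a radius $r$ associate $\omega=65\chi Lr/\tau$, so that
$$\theta\omega=\beta\mu r,\qquad c\,\omega=\beta^2\mu r.$$
Let $r_*$ be the largest $r$ for which
$$65\chi r\le R,\qquad 16JG\omega\le\sigma^2,\qquad 4GLr\le\beta c^2\delta^2.\tag{4.1}$$
Then $G/(\mu r_*)$ is bounded by a polynomial as in the theorem.

The method proceeds in *stages*. A stage starts from $r\le r_*$, a point $y$ with $\|y-\bar x\|\le r$, and a guess $a$ with $\|a-w\|\le G$. It either halves $r$ or *aborts* with a better guess. Sections 4.2–4.4 concern one stage, with $r>\varepsilon$.

The convex set $S_\omega=(S+\omega\mathbb B)\cap G\mathbb B$ contains $0$ and every oracle answer at a point of $\mathbb B_{65\chi r}(\bar x)$. Each $k\in S_\omega$ satisfies
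$$\|\Pi k\|\le\omega,\qquad\langle k,e\rangle\le h(e)+\omega\|e\|\quad\text{for all }e.\tag{4.2}$$

### 4.2 Testing dual vectors

**Procedure $\mathrm{Fit}(g,\zeta)$.** Start from $k=0$. While $\|g-k\|>\zeta$:

1. Put $v=(g-k)/\|g-k\|$, and let $u$ be the oracle's answer at $y+64\chi rv$.
2. If $\langle u-k,v\rangle<\rho/16$, replace $a$ by $a-\rho v/32$ and abort the stage.
3. Otherwise replace $k$ by $k+\lambda(u-k)$, where $\lambda=\rho\|g-k\|/(64G^2)$.

When the loop ends, return $k$.

We call $(g,\zeta)$ *admissible* if one of the following holds:

- (F1) $g=a$ and $\zeta=\rho/8$;
- (F2) $\|g-a\|\le\rho/2$ and $\zeta\ge2(\|\Pi g\|+\omega)$.

**Lemma 4.4.** On an admissible input, Fit makes $O(\chi^2\ell)$ calls. Either it returns $k\in S_\omega$ with $\|g-k\|\le\zeta$, or it aborts and decreases $\|a-w\|^2$ by at least $(\rho/32)^2$.

*Proof.* Let $D=\|g-k\|$. Initially $D\le3G$, since $\|a\|\le2G$. Step 3 replaces $D^2$ by at most
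$$D^2-\lambda D\rho/8+4\lambda^2G^2=\Big(1-\frac1{1024\chi^2}\Big)D^2.$$
By induction, $\lambda\le1$ and $k\in S_\omega$ throughout. In both admissible cases $\zeta\ge\omega\ge\mu r$, using (4.1) for (F1). This gives the number of calls.

For $s\in S$, monotonicity gives $\langle u-s,\,y-\bar x+64\chi rv\rangle\ge0$, so
$$\langle u-s,v\rangle\ge-\frac{2G}{64\chi}=-\frac\rho{32}.$$
Maximizing $\langle s,v\rangle$ over the ball in (A.3) yields $\langle u-w,v\rangle\ge\rho\|v-\Pi v\|-\rho/32$. Therefore, at an abort,
$$\langle g-w,v\rangle=D+\langle k-u,v\rangle+\langle u-w,v\rangle>D+\rho\|v-\Pi v\|-\frac{3\rho}{32}.$$
In case (F1) we have $D>\rho/8$. In case (F2) we have $\|\Pi v\|\le1/2$ by (4.2), hence $\|v-\Pi v\|\ge3/4$. In both cases $\langle a-w,v\rangle\ge\rho/32$. Expanding $\|a-\rho v/32-w\|^2$ finishes the proof. ∎

The stage begins by computing
$$b=\mathrm{Fit}(a,\rho/8).$$
For the analysis, define the convex function
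$$\varphi(x)=h(x-\bar x)-\langle b,x-\bar x\rangle.$$
By (2.1) and (4.2), for $u\in A(x)$ and $k\in S_\omega$,
$$\langle u-b,x-\bar x\rangle\ge\varphi(x)\ge-\omega\|x-\bar x\|,\qquad \langle k-b,x-\bar x\rangle\le\varphi(x)+\omega\|x-\bar x\|.\tag{4.3}$$
The input $(b+q,\zeta)$ satisfies (F2) whenever
$$\|q\|\le\delta\quad\text{and}\quad\zeta\ge2\|\Pi q\|+4\omega.\tag{4.4}$$
If $\mathrm{Fit}(b+q,\zeta)$ returns, then (4.3) gives
$$\langle q,x-\bar x\rangle\le\varphi(x)+(\zeta+\omega)\|x-\bar x\|\qquad\text{for all }x.\tag{4.5}$$
This inequality, available for one $q$ at a time, is our substitute for sharp growth in the normal directions.

### 4.3 Centering

The next procedure makes $\varphi$ of order $r^2$. For $i\ge0$, put
$$\Delta_i=2^{-i}\frac{Gr}\sigma,\qquad T_i=\Big\lceil16\frac{G^2}{\sigma^2}+2^{4-i}J\frac{G^4}{\sigma^4}\Big\rceil,\qquad\gamma_i=\frac{\Delta_i}{\sigma T_i}.$$

**Procedure $\mathrm{Center}(y')$.** Start from $z=y'$, $q=0$ and $i=0$. While $\delta\Delta_i\ge2^{14}\omega r$:

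1. Perform $\mathrm{Run}(z,b,\gamma_i,T_i)$. If $\|z-x_t\|>\Delta_i$ for some $t\le T_i$, record the *drift* $d=z-x_t$ and leave the loop.
2. Otherwise replace $q$ by the average of the vectors $u_t-b$, and $z$ by the average of the points $x_t$, over $0\le t<T_i$. Increase $i$ by one.

After the loop, call $\mathrm{Fit}(b+2q,260\omega)$. If a drift was recorded, also call $\mathrm{Fit}(b+\delta d/\|d\|,260\omega)$. Return $z$.

**Lemma 4.5.** Suppose $\|y'-\bar x\|^2\le(4-1/J)r^2$. Then Center makes $O(\chi^2\ell+J\chi^4)$ calls, and its inputs to Fit are admissible. Unless it aborts, it returns $z$ with
$$\varphi(z)\le2570\,\omega r,\qquad\|z-\bar x\|^2\le\|y'-\bar x\|^2+\frac{r^2}J,\qquad\|\Pi(z-y')\|\le\frac rJ.$$

*Proof.* **Distance estimates.** By (4.3), a step taken from a point of $\mathbb B_{2r}(\bar x)$ increases the squared distance to $\bar x$ by at most $4\gamma_i\omega r+4\gamma_i^2G^2$. We have $\sum_i\gamma_iT_i\le2Gr/\sigma^2$. By (4.1) and the choice of $T_i$,
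$$\sum_i4\gamma_iT_i\,\omega r\le\frac{r^2}{2J},\qquad\sum_i4\gamma_i^2T_iG^2\le\frac{r^2}{2J}.$$
Averaging does not increase the largest distance. By induction, all points of the runs lie in $\mathbb B_{2r}(\bar x)$, and the second estimate holds. The third follows from $\|\Pi(u_t-b)\|\le2\omega$ and (4.1). The loop has $O(\ell)$ passes, so the runs make $O(\chi^2\ell+J\chi^4)$ calls.

**Loop invariant.** Whenever the loop condition is checked,
$$\|q\|\le\sigma,\qquad\|\Pi q\|\le2\omega,\qquad\varphi(z)\le\langle q,z-\bar x\rangle+4\sigma\Delta_i.\tag{4.6}$$
For $i=0$ this holds because $\varphi(z)\le4Gr=4\sigma\Delta_0$.

Suppose pass $i$ has no drift and produces $q^+,z^+$. Then $q^+=(z-x_{T_i})/(\gamma_iT_i)$ has norm at most $\sigma$, and $\|\Pi q^+\|\le2\omega$. Also $\|z^+-z\|\le\Delta_i$ and $2\gamma_iG^2\le\sigma\Delta_i/8$. Convexity of $\varphi$, (4.3) and (2.3) give
$$\varphi(z^+)\le\langle q^+,z-\bar x\rangle+2\gamma_iG^2\le\langle q^+,z^+-\bar x\rangle+2\sigma\Delta_i.$$
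This is (4.6) for $i+1$.

**After the loop.** The first input to Fit satisfies (4.4). If that call returns, (4.5) gives $2\langle q,z-\bar x\rangle\le\varphi(z)+522\omega r$. Together with (4.6), this yields
$$\varphi(z)\le\delta\Delta_i/8+522\,\omega r.\tag{4.7}$$
If there was no drift, then $\delta\Delta_i<2^{14}\omega r$, and the first estimate follows.

If there was a drift, then $\delta\Delta_i\ge2^{14}\omega r$. By (2.3) and (4.3),
$$\langle d,z-\bar x\rangle\ge\tfrac12\|d\|^2-2\gamma_i^2G^2T_i-2\omega r\gamma_iT_i\ge\tfrac12\|d\|^2-\frac{\Delta_i^2}8-\frac{\Delta_i^2}{128}\ge\tfrac14\Delta_i\|d\|.$$
Since $\|\Pi d\|\le2\omega\Delta_i/\sigma$, the projection of $\delta d/\|d\|$ onto $\mathcal T$ has norm at most $128\omega$. So the second input satisfies (4.4). If that call returned, (4.5) and (4.7) would give
$$\delta\Delta_i/4\le\delta\Delta_i/8+1044\,\omega r,$$
contradicting $\delta\Delta_i\ge2^{14}\omega r$. Thus a drift always leads to an abort. ∎

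### 4.4 Halving the distance

Set
$$\gamma=\frac{\beta\mu r^2}{G^2},\qquad T=\Big\lceil\frac{\kappa G^2}{(\beta c\delta)^2}\Big\rceil,\qquad\eta=\frac1{12L\sqrt J}.$$

**One stage.** Compute $b$ and put $y_1=y$. For $j=1,\dots,J$:

1. Compute $z_j=\mathrm{Center}(y_j)$.
2. Perform $\mathrm{Run}(z_j,\theta b,\gamma,T)$, and let $q_j$ be the average of the vectors $u_t-\theta b$.
3. Put $c_j=\max\{c,\|q_j\|/\delta\}$ and compute $k_j=\mathrm{Fit}(b+q_j/c_j,\ 8Lr/c_j+4\omega)$.
4. Put $p_j=q_j-c_j(k_j-b)$ and $y_{j+1}=z_j-\eta p_j$.

Finally, let $\bar q$ be the average of the $q_j$, and call $\mathrm{Fit}(b-\bar q/c,\ 99\beta\mu r/c)$. Return the average $\hat x$ of the $JT$ points queried in step 2.

**Proposition 4.6.** All inputs to Fit in a stage are admissible. Unless the stage aborts, $\|\hat x-\bar x\|\le r/2$.

*Proof.* We follow the stage up to its end or its abort, and show by induction that
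$$\|y_j-\bar x\|^2\le\big(1+3(j-1)/J\big)r^2.\tag{4.8}$$

**One round.** By (4.8), Lemma 4.5 applies, so $e_j=z_j-\bar x$ has norm at most $2r$. By (4.1),
$$\frac{Lr^2}{\beta c^2\delta^2}\le\gamma T\le\frac{2Lr^2}{\beta c^2\delta^2}\le\frac r{2G}.$$
Hence step 2 stays in $\mathbb B_{3r}(\bar x)$. Calmness gives $\|\Pi q_j\|\le3Lr+\theta\omega\le4Lr$, so the input in step 3 satisfies (4.4).

Write $\lambda_j=c_j/c\ge1$. When step 3 returns,
$$\|p_j\|\le8Lr+4c_j\omega\le12\lambda_jLr.$$
By (4.3) and Lemma 4.5,
$$c_j\langle k_j-b,e_j\rangle\le2572\,c_j\omega r\le\lambda_j\beta\mu r^2.$$
Let $\Gamma_j$ be the average of $\langle u_t-\theta b,x_t-\bar x\rangle$ over the run in step 2. Bounding it below by (2.1) and (4.2), and above by (2.3), we obtain
$$-3\beta\mu r^2\le\Gamma_j\le\langle p_j,e_j\rangle+(2+\lambda_j)\beta\mu r^2-\tfrac12\gamma T\|q_j\|^2.\tag{4.9}$$
If $\lambda_j>1$, then $\|q_j\|=\lambda_jc\delta$, and (4.9) gives $\lambda_j^2/(2\beta)\le30\lambda_j$. This is impossible. Therefore $c_j=c$, and
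$$\|q_j\|\le c\delta,\qquad\|p_j\|\le12Lr,\qquad\langle p_j,e_j\rangle\ge\Gamma_j-3\beta\mu r^2\ge-6\beta\mu r^2.\tag{4.10}$$
Lemma 4.5 and step 4 now give
$$\|y_{j+1}-\bar x\|^2\le\|y_j-\bar x\|^2+2r^2/J-2\eta\langle p_j,e_j\rangle.\tag{4.11}$$
Since $12\eta\beta\mu=1/J$, this proves (4.8) for $j+1$.

**Averaging the rounds.** Sum (4.11), and use (4.10) and $1/(\eta J)=12\beta\mu$. This gives
$$\frac1J\sum_j\Gamma_j\le\frac{3r^2}{2\eta J}+3\beta\mu r^2=21\beta\mu r^2.\tag{4.12}$$
Next, $\eta\sum_jp_j=y_1-y_{J+1}+\sum_j(z_j-y_j)$. By Lemma 4.5, the projection of this vector onto $\mathcal T$ has norm at most $4r$. Hence
$$\|\Pi\bar q\|\le\frac{4r}{\eta J}+2c\omega\le49\beta\mu r.$$
Since also $\|\bar q\|\le c\delta$, the final input to Fit satisfies (4.4). If that call returns, (4.5) gives
$$-\langle\bar q,x-\bar x\rangle\le c\,\varphi(x)+100\beta\mu r\|x-\bar x\|\qquad\text{for all }x.\tag{4.13}$$

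**Comparison with a resolvent point.** By Minty's theorem, there are $x'$ and $u'\in A(x')$ with
$$u'=\theta b+\mu(\hat x-x').$$
This point is used only in the analysis. Choose $s\in S$ with $\|b-s\|\le\omega$, and put $e'=x'-\bar x$.

Since $\theta s\in A(\bar x)$, the vectors $\mu e'$ and $u'-\theta s$ have a nonnegative inner product. Their sum is $\mu(\hat x-\bar x)+\theta(b-s)$, which has norm at most $4\mu r$. So each has norm at most $4\mu r$. In particular $\|e'\|\le4r\le R$. By (2.1),
$$\theta\big(h(e')-\langle s,e'\rangle\big)\le h(e')-\theta\langle s,e'\rangle\le\langle u'-\theta s,e'\rangle\le16\mu r^2.$$
Consequently $c\,\varphi(x')\le16\beta\mu r^2+4c\omega r\le17\beta\mu r^2$.

Average the inequalities $\langle u_t-u',x_t-x'\rangle\ge0$ over all $JT$ queries of step 2. With (4.12) and (4.13), we find
$$\mu\|\hat x-x'\|^2\le\frac1J\sum_j\Gamma_j-\langle\bar q,e'\rangle\le(21+17+400)\beta\mu r^2\le\frac{\mu r^2}{36}.$$
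Finally, $\theta\le\tau$ implies $\theta s\in\tau S$. By (A.4),
$$\mu\|e'\|\le\|u'-\theta s\|\le\mu r/6+\beta\mu r.$$
Hence $\|\hat x-\bar x\|\le r/3+\beta r\le r/2$. ∎

### 4.5 Proof of Theorem 4.1

Start with $r=R/2$ and the given point $y$. While $r>r_*$, perform $\mathrm{Run}(y,0,\gamma',T')$ with
$$T'=\lceil(80G/(\mu r))^2\rceil,\qquad\gamma'=r/(G\sqrt{T'}).$$
By (2.1) and (2.2), the iterates stay in $\mathbb B_{2r}(\bar x)$. Let $\hat x$ be the average of the queried points, and choose $x'$ with $\mu(\hat x-x')\in A(x')$. Monotonicity gives $\|x'-\bar x\|\le2r$ and, with (2.2),
$$\mu\|\hat x-x'\|^2\le\frac{9r^2+r^2}{2\gamma'T'}\le\frac{\mu r^2}{16}.$$
By (A.4) with $s=0$, we have $\|x'-\bar x\|\le\|\hat x-x'\|$. So $\|\hat x-\bar x\|\le r/2$, and we replace $(y,r)$ by $(\hat x,r/2)$. This preliminary phase costs $O((G/(\mu r_*))^2)$ calls.

Once $r\le r_*$, put $a=0$ and perform stages until $r\le\varepsilon$. After a completed stage, replace $(y,r)$ by $(\hat x,r/2)$. After an abort, keep $(y,r)$. The guess $a$ is carried from each stage to the next.

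By Lemma 4.4 and Proposition 4.6, the conditions $\|y-\bar x\|\le r$ and $\|a-w\|\le G$ persist, and at most $1024\chi^2$ stages abort. Conditions (A.1) and (A.4) imply $\mu R\le G$, so $O(\ell)$ stages are completed. Each stage costs $O\big(J(\chi^2\ell+J\chi^4+T)\big)$ calls. Multiplying by $O(\ell+\chi^2)$ gives the stated bound.

All averages can be updated recursively, which gives the claims on storage and arithmetic. ∎

## 5 Lower bounds

In this section $A=\partial f$, and a method also receives $f(x)$ at each call. Letters defined in Section 4 are reused with new meanings.

**Theorem 5.1.** Fix $\alpha\in(0,1)$ and $\rho\in(0,1]$. Let $\varepsilon$ be small enough, and let $n$ be large enough in terms of $\varepsilon,\alpha,\rho$. For every deterministic method and each case below, there is a $1$-strongly convex function $f$ on $\mathbb R^n$ on which $k$ calls do not suffice to come within distance $\varepsilon$ of the minimizer $\bar x$.

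1. Here $k=\lfloor(2\varepsilon)^{-2(1-\alpha)}/64\rfloor$. The inradius is at least $1$, the margin is $0$, and $\partial f(x)\subset S+5\|x-\bar x\|^\alpha\mathbb B$ on $\m��\mathbb B_1(\bar x)$.
2. Here $k=\lfloor\varepsilon^{-2}/8\rfloor$. Condition (A.2) holds with $L=1$, and the width is at least $1$.
3. Here $k=\lfloor\log^2(1/\varepsilon)/(13\rho^2)\rfloor$. Condition (A.2) holds with $L=5$, the inradius is at least $\rho$, and the margin is at least $\rho/2$.

In each case $\|\bar x\|\le1/2$, conditions (A.1) and (A.4) hold with $R=\mu=\tau=1$ and $G=10$, and $f$ is partly smooth at $\bar x$ relative to $\bar x+\mathcal T$.

**Remark 5.2.** The non-degenerate theory of [1] does not assume calmness. Case 1 shows that, once the margin is given up, no weaker Hölder condition can take the place of calmness. Case 3 shows that a large margin would not improve the order $\chi^2\ell^2$ under (A.1)–(A.4).

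The constructions build on the maximum function, chain quadratic and resisting oracle of [18, 19]. A logarithmic cost for separated scales also arises for smooth functions in [9].

All three examples have the form
$$f(x)=f_0(U^\top x)+\tfrac12\|x\|^2,\tag{5.1}$$
where $f_0$ is convex on $\mathbb R^d$ and $U$ has orthonormal columns. Strong convexity gives (A.4). If $-\bar\xi\in\partial f_0(\bar\xi)$, then $\bar x=U\bar\xi$. Near $\bar x$, each example is a quadratic plus a finite sublinear function of $x-\bar x$. It is therefore partly smooth relative to $\bar x+\mathcal T$ [12].

We recall the standard rotation argument. Let $E_i=\operatorname{span}\{e_1,\dots,e_i\}$ and $E_0=\{0\}$.

**Lemma 5.3.** Let $k<d$ and $n\ge d+k+1$. Suppose that, for $1\le i\le k$, the function $f_0$ has a subgradient in $E_i$ at every point of $E_{i-1}$. For every deterministic method making $k$ calls, there are $U$ and valid answers for (5.1) such that the output $x$ satisfies $U^\top x\in E_k$.

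*Proof.* After query $i$, choose column $i$ orthogonal to all queries so far and all earlier columns. Choose the remaining columns at the end, orthogonal also to the output. Then $U^\top$ maps query $i$ into $E_{i-1}$, and the answer involves only the first $i$ columns. ∎

### 5.1 Calmness fails

*Proof of case 1.* Put $r=2\varepsilon\le1/4$ and $\eta=r^\alpha$, so that $k=\lfloor(\eta/(8r))^2\rfloor$. Write $\xi=(z,t)\in\mathbb R^k\times\mathbb R$, and set
$$\bar z=2r^2(1,\dots,1),\qquad\bar\xi=(\bar z,r).$$
Then $\|\bar z\|\le\eta r/4$. For $v=(v_z,v_t)$, define
$$\psi(v)=\max\Big\{\max_{i\le k}(-v_i),\ -\langle\bar\xi,v\rangle,\ \|v_z\|+\eta v_t,\ \|v\|+2v_t\Big\},$$
$$f_0(\xi)=\max\big\{\psi(\xi-\bar\xi),\ \|z\|-\eta r/2\big\}.$$

**The assumptions.** The term $\|z\|-\eta r/2$ is inactive near $\bar\xi$, so $\partial f_0(\bar\xi)=\partial\psi(0)$. This set contains $-\bar\xi$ and the unit ball centered at $(0,2)$. Thus $\bar x=U\bar\xi$, and the inradius is at least $1$. The directional derivative of $f$ at $\bar x$ along $U(0,-1)\in\mathcal N$ is $r-r=0$, so the margin is $0$. Since $f_0$ is $3$-Lipschitz, (A.1) holds.

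Put $v=\xi-\bar\xi$. Wherever the last term of $f_0$ is active,
$$\|z\|-\eta r/2\ge\|z-\bar z\|+\eta v_t,$$
which forces $v_t\le-r/4$. Each subgradient of that term has the form $(g,0)$ with $\|g\|\le1$. It lies within $\eta\le4\|v\|^\alpha$ of $(g,\eta)\in\partial\psi(0)$. Since also $\partial\psi(v)\subset\partial\psi(0)$, adding the quadratic gives the Hölder estimate.

**The chain property.** Let $\xi\in E_{i-1}$ with $i\le k$, so that $t=0$ and $z_i=0$. The first term of $\psi(\xi-\bar\xi)$ is at least $2r^2$. The third and fourth terms are at most
$$\|z-\bar z\|-\eta r\le\|z\|-\eta r/2.$$
The second term is at most $r^2+\|\bar z\|^2+\|\bar z\|\|z\|$. This is at most $2r^2$ if $\|z\|\le r$. If $\|z\|>r$, it is at most $2r\|z\|\le\|z\|-\eta r/2$. Therefore
$$f_0(\xi)=\max\Big\{\max_{j\le k}(2r^2-z_j),\ \|z\|-\eta r/2\Big\}.$$
Hence either $-e_j$ for some $j\le i$, or $(z/\|z\|,0)$, is a subgradient at $\xi$. By Lemma 5.3 the output has $t=0$, so its error is at least $r>\varepsilon$. ∎

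### 5.2 Width in place of inradius

*Proof of case 2.* Let $d=2k$, $\bar\xi=(1,\dots,1)/d$, and $f_0(\xi)=\psi(\xi-\bar\xi)$, where
$$\psi(v)=\max\Big\{\max_i(-v_i),\ \|v_+\|\Big\}.$$
Here $v_+$ is the componentwise positive part. We have $-\bar\xi\in\partial\psi(0)$. Conditions (A.1) and (A.2) hold because $\psi$ is sublinear and $1$-Lipschitz. The width is at least $1$, since
$$\psi(v)+\psi(-v)\ge\|v_+\|+\|(-v)_+\|\ge\|v\|.$$
At $\xi\in E_{i-1}$ with $i\le k$, the first term is positive and is attained at an index $j\le i$. Moreover $(\xi-\bar\xi)_+\in E_{i-1}$. So Lemma 5.3 applies, and the squared error is at least $k/d^2=1/(4k)>\varepsilon^2$. ∎

### 5.3 Optimality of the rate

*Proof of case 3.* Put
$$r=\sqrt\varepsilon,\qquad m=\Big\lfloor\frac{\log(1/\varepsilon)}3\Big\rfloor,\qquad T=\Big\lfloor\frac{\log(1/\varepsilon)}{4\rho^2}\Big\rfloor.$$
For small $\varepsilon$, it suffices to treat $k=mT$. Divide the calls into $m$ consecutive blocks of length $T$.

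Let $H(0)=0$ and $H'(t)=\max\{-r,\min\{t,r\}\}$. For $(p,z)\in\mathbb R^m\times\mathbb R^k$, with $p_0=r$, set $f_0(p,z)=Q(p)+\psi(z-Yp)$, where
$$Q(p)=\sum_{j=1}^mH(p_{j-1}-p_j),\qquad\psi(v)=\max\Big\{\rho\|v\|,\ \max_{i\le k}\langle\nu_i,v\rangle\Big\}.$$
The vectors $\nu_i\in E_i\subset\mathbb R^k$ and the columns $y_j$ of $Y$ are chosen adaptively. Column $y_j$ is supported on the indices of block $j$.

**The oracle.** Choose the column of $U$ for $z_i$ just after query $i$. Choose the column for $p_j$ at the end of block $j$. Each is taken orthogonal to all previous queries and columns, and the last also to the output.

At call $i$ in block $j$, the query therefore has $p_j=\dots=p_m=0$. The vector $v=z-Yp$ is already determined and lies in $E_{i-1}$. Let $\nu^\circ$ maximize $\langle\cdot,v\rangle$ among
$$\rho v/\|v\|,\quad\nu_1,\quad\dots,\quad\nu_{i-1},$$
where the first candidate is $0$ if $v=0$. Put $\nu_i=\nu^\circ+e_i$ if the first candidate is selected, and $\nu_i=\nu^\circ+e_i/\sqrt k$ otherwise. Then $\|\nu_i\|^2\le3$.

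Induction on $l\ge i$ shows that $\langle\nu_l,v\rangle\le\langle\nu_i,v\rangle$. So, whatever happens later, $\psi(v)=\langle\nu_i,v\rangle$ and $\nu_i\in\partial\psi(v)$.

Choose entry $i$ of $y_j$ so that
$$\langle y_j,\nu_i\rangle=\partial_jQ(p)=-H'(p_{j-1})\in[-r,r].$$
The subgradient $(\nabla Q(p)-Y^\top\nu_i,\ \nu_i)$ then has zero components along $p_j,\dots,p_m$. It therefore involves only columns of $U$ that have already been chosen.

For the first candidate, the new entry of $y_j$ has modulus at most $r+\rho\|y'\|$, where $y'$ consists of the earlier entries. For the other candidates it has modulus at most $2r\sqrt k$. Hence, for small $\varepsilon$,
$$\|y_j\|^2\le4kr^2T(1+2\rho^2)^T\le4k^2\sqrt\varepsilon\le1.$$
The columns of $Y$ are orthogonal, so $\|Y\|\le1$.

**The minimizer.** Let $\bar p$ minimize
$$\tfrac12\sum_j(p_{j-1}-p_j)^2+\tfrac12\sum_j(1+\|y_j\|^2)p_j^2.$$
Clipping the coordinates to $[0,r]$ does not increase this function, so $\bar p\in[0,r]^m$. The optimality equations give $\bar p_j\ge\bar p_{j-1}/4>0$. In particular, $Q$ agrees with the first sum near $\bar p$.

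The vector $\bar z=Y\bar p$ has norm at most $r\sqrt m\le\rho/2$, so $-\bar z\in\partial\psi(0)$. It follows that $-(\bar p,\bar z)\in\partial f_0(\bar p,\bar z)$, and $\bar x=U(\bar p,\bar z)$. The output has $p_m=0$, so its error is at least $\bar p_m\ge4^{-m}r>\varepsilon$.

**The assumptions.** The matrix $B=[-Y,\ \mathrm{Id}]$ has singular values in $[1,\sqrt2]$, and
$$S=UB^\top\big(\partial\psi(0)+\bar z\big),\qquad\rho\mathbb B\subset\partial\psi(0)\subset\sqrt3\,\mathbb B.$$
This gives the inradius, the margin, and $S\subset5\mathbb B$. Since $\nabla Q$ is $4$-Lipschitz and $\psi$ is sublinear, (A.2) holds with $L=5$. Then (A.1) holds with $G=10$. ∎

## 6 Applications

### 6.1 Convex minimization

When function values are available, the constants need not be known.

**Corollary 6.1.** There is a deterministic method, using values and subgradients and taking only a starting point $x_0$ as input, with the following property. Let $f:\mathbb R^n\to\mathbb R$ be convex. Suppose that, for some $\mu_0,L_0,R_0>0$,
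$$\mu_0\|e\|^2\le f(\bar x+e)-f(\bar x)\le f'(\bar x;e)+L_0\|e\|^2\qquad(\|e\|\le R_0).\tag{6.1}$$
Then after $k$ calls the best value found exceeds $\min f$ by at most $C_1e^{-c_1\sqrt k}$.

The positive constants $C_1,c_1$ depend only on $\mu_0,L_0,R_0$, a radius $R\ge\max\{R_0,2\|x_0-\bar x\|\}$, a bound $G$ for the subgradients on $\mathbb B_{2R}(\bar x)$, and a number $\rho$ as in (A.3).

*Proof.* Round $R$ up to a power of two. By convexity, quadratic growth holds on $\mathbb B_R(\bar x)$ with constant $\mu_0R_0/R$. Proposition 3.3 then gives (A.4) with $\tau=1/2$. Proposition 3.2 and $0\in S$ give (A.2) with $L=\max\{5L_0,2G/R_0\}$.

Thus some tuple $(R,G,L,\mu,\rho)$ of integer powers of two is valid, and it can be chosen in terms of the listed quantities alone. Enumerate all tuples of such powers with $\mu\le L$ and $\rho\le G$. For each, run a copy of the method of Theorem 4.1 without stopping, and evaluate $f$ at every new point $y$.

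Give copy $i$ the calls whose index is an odd multiple of $2^{i-1}$. The valid copy receives a fixed fraction of all calls. The claim follows from Theorem 4.1 and $f(y)-f(\bar x)\le G\|y-\bar x\|$. ∎

The upper bound in (6.1) holds for finite maxima of $C^{1,1}$ functions, without any constraint qualification. It also holds for strongly semismooth convex functions [8]. Eigenvalues are strongly semismooth [23], so these include the largest eigenvalue and the nuclear norm.

**Example 6.2 (Sparse and low-rank regularization).** Let $f=F+\lambda\Omega$ have quadratic growth at $\bar x$. Here $F$ is convex and $C^{1,1}$, $\lambda>0$, and $\Omega$ is the $\ell_1$-norm, a non-overlapping group norm, or the nuclear norm.

The set $S$ is a translate of the dual-norm ball of radius $\lambda$ in $\mathcal N$. In all three cases the dual norm is at most the Euclidean norm. So (A.3) holds with $\rho=\lambda$, even when the margin is zero.

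For $R\le\lambda/L$, one may take $\chi=2\sqrt s+1$. Here $s$ is the number of zero entries, groups or singular values of $\bar x$. In particular, the degenerate $\ell_1$ and nuclear norm test problems of [21] are covered.

**Example 6.3 (Failure of the Goldstein inequality).** On $\mathbb R^2$, let $f(x)=\|x\|-x_1+\frac12\|x\|^2$. At $\bar x=0$ the margin is $0$, the inradius is $1$, and (6.1) holds.

Let $\partial_\sigma f(x)$ be the convex hull of the subgradients on $\mathbb B_\sigma(x)$. The analysis in [1] rests on the existence of $\eta>0$ such that
$$\sup_{\sigma>0}\ \sigma\operatorname{dist}\big(0,\partial_\sigma f(x)\big)\ge\eta\big(f(x)-f(\bar x)\big)$$
near $\bar x$.

Take $x=(t,0)$ with $0<t\le1/4$, and choose $y>0$ with $\sqrt{t^2+y^2}=t/(1-t)$. Then $y\le2t^{3/2}$, and the gradients at $(t,\pm y)$ sum to zero. Since $\|\nabla f(x)\|=t$, the supremum is at most $2t^{5/2}$, whereas $f(x)-f(\bar x)=t^2/2$. The inequality fails, while Theorem 4.1 applies.

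### 6.2 Primal–dual inclusions

Let $f$ and $g$ be finite convex functions, and let $K$ be linear. The operator
$$A(x,y)=\big(\partial f(x)+K^\top y\big)\times\big(\partial g(y)-Kx\big)$$
is maximally monotone and locally bounded. Suppose that $f$ and $g$ satisfy the upper bound in (6.1) at the components of a saddle point. Then $A$ is calm there, by Proposition 3.2.

If the saddle point is strongly regular, Proposition 3.3 and Theorem 4.1 give local convergence in $O(\log^2(1/\varepsilon))$ subgradient evaluations and products with $K$ and $K^\top$. Neither strong convexity nor non-degeneracy is needed. For piecewise polyhedral operators, calmness is automatic by Robinson's theorem [22].

## 7 Conclusion

For calm, locally bounded monotone operators satisfying (A.4), degeneracy does not change the deterministic dimension-free order of complexity, $\log^2(1/\varepsilon)$. The relevant quantity is the inradius of $A(\bar x)$. Under any weaker Hölder condition in place of calmness, degenerate problems have polynomial complexity.

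The absolute constants in our method are large, and we make no claim about its practical speed. We have not determined the optimal dependence on $\kappa$, or whether the lower bounds extend to randomized methods. Operators with unbounded values, such as normal cones, and problems with non-isolated solutions are not covered.
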